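\documentclass[aps,pre,11pt,a4paper,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\reals}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qr}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Variational and optimal control representations of conditioned processes\\ without ergodicity, spectral gap or convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chetrite and Touchette showed that a Markov process conditioned on a large deviation of a time-integrated observable is described at long times by an optimally controlled Markov process, assuming ergodicity, a spectral gap and a convex rate function. We replace these hypotheses by growth conditions on the observable, and allow the control to depend on time as well as on the present state. We prove that the rate function $I(a)$, convex or not, is the least relative entropy per unit time of a Markov control that makes the value $a$ typical. Under a large deviation principle, the process conditioned on a slowly shrinking window around a value of finite rate is logarithmically equivalent to a mixture of such optimal controls, with weights of subextensive entropy. Two further results hold for observables with bounded local characteristics. First, Markov controls attain the Gibbs variational formula for any Lipschitz function of the observable over a time $T$ up to an error $O(T^{-1/3})$, uniformly in the process, and this exponent is optimal. Second, where $I$ is differentiable, the controls in the mixture are asymptotically piecewise Doob transforms with parameter $k=I'(a)$. A four-state chain shows that neither the time dependence nor the mixture can be avoided.
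\end{abstract}

\maketitle

\section{Introduction}

This paper deals with a Markov process $X_t$ conditioned on a rare value of an observable $A_T$ integrated over the time interval $[0,T]$. Chetrite and Touchette \cite{ct1,ct2} showed that the conditioned process can be replaced, as $T\to\infty$, by an unconditioned Markov process called the \emph{driven process}. The main result of \cite{ct2} is that this process solves a control problem. Among the controls that depend only on the present state and make $A_T=a$ typical, it has the least relative entropy per unit time, and the minimum is the rate function $I(a)$.

That theory assumes that $X_t$ is ergodic, that the tilted generator has a spectral gap, and that $I$ is convex. These hypotheses are built into the construction, which uses the dominant eigenfunction of the tilted generator at $k=I'(a)$. Without a gap this eigenfunction may not exist. Where $I$ lies above its convex envelope, no value of $k$ reproduces the conditioned process.

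Our aim is to show that the control representation survives without any of the three hypotheses, once the control may depend on time. We assume only that the observable is \emph{tempered} or, more restrictively, of \emph{bounded type}. These growth conditions are defined in Sec.~\ref{secgrowth}; the second holds, for example, for the time average of any bounded function of any Markov process. The results are as follows.
\begin{itemize}
\item For observables of bounded type, the variational formula for the generating function extends from linear to Lipschitz functions of $A_T$. The error at finite time is $O(T^{-1/3})$, uniformly in the process, and the exponent is optimal (Theorem~\ref{th1}).
\item For tempered observables, the exponential cost of $A_T\approx a$ equals the least cost of a Markov control under which $A_T$ concentrates at $a$ (Theorem~\ref{th2}).
\item If a large deviation principle (LDP) also holds and $I(a)<\infty$, the process conditioned on a slowly shrinking window around $a$ is logarithmically equivalent to a mixture of optimal Markov controls, whose weights have entropy $o(T)$ (Theorem~\ref{th3}).
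\item If moreover the observable is of bounded type and $I$ is differentiable at $a$, these controls are asymptotically piecewise Doob transforms with $k=I'(a)$, whether or not $I$ is convex (Theorem~\ref{th4}).
\end{itemize}

Several lines of earlier work bear on these statements and on their proofs. We go through them now and return to the comparison in Sec.~\ref{seccomp}.

\subsection{Control representations of large deviations}

If the control may depend on the whole past, the Gibbs variational formula gives an exact representation for any function of $A_T$ \cite{de,bd}. The logarithmic transform of Fleming \cite{fleming} yields an optimal feedback, but for a nonlinear function this feedback needs the accumulated observable in addition to $X_t$. Feedback on the state alone is exact for linear functions. It has been studied at long times through principal eigenvalues, also on unbounded domains \cite{abbk}, but linear functions only see the convex envelope of $I$.

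Direct numerical methods bound $I(a)$ by the cost of a Markov reference dynamics \cite{jw}. On the other hand, Markov policies are known to be suboptimal in general for nonlinear objectives evaluated on a single trajectory \cite{mutti}. Theorem~\ref{th1} gives the order of the worst loss when the control cost is a relative entropy.

\subsection{Conditioned processes and nonequivalent ensembles}

Conditional limit theorems for finite Markov chains go back to Csisz\'ar, Cover and Choi \cite{ccc}. Schmidt \cite{schmidt} has recently proved convergence on fixed time intervals for reversible processes under spectral assumptions. Budway, Sasada and Shkolnikov \cite{bss} have established the dynamical phase transition predicted in \cite{nt} for the occupation time of a drifted Brownian motion. In that model the conditioned process can follow one dynamics for a fraction of the time and another afterwards. These theorems give finer convergence than ours for the processes they cover, and they rely on spectral theory.

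Nonconvex rate functions occur for reducible chains \cite{dinwoodie}, including chains on $\reals^d$, as Daures has shown \cite{daures}. Vroylandt and Verley \cite{vv} treat piecewise convex examples by applying ensemble equivalence to each ergodic component. Our results need no such decomposition of the state space.

\subsection{Markov projections and mean-field approximations}

A process can often be replaced by a Markov process with the same one-time marginals \cite{gyongy}, and this replacement lowers the relative entropy with respect to a Markov reference \cite{cl,bl,abg}. We perform it by imposing the Markov property at more and more times, an idea used by Boubel and Juillet \cite{bj}. The difficulty is that the replacement can destroy the concentration of $A_T$. Our main new estimate, Lemma~\ref{lemvar}, bounds the variance created in terms of the entropy saved. Its proof uses forward and backward martingales in the manner of Lyons and Zheng \cite{lz}.

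We combine this estimate with a conditioning on information of small entropy. That strategy comes from nonlinear large deviations and mean-field approximations for product measures \cite{cd,eldan,austin,jkr}. Markov measures play here the role that product measures play there.

\section{Conditioned and controlled processes}

\subsection{Process and observable}

Let $X_t$ be a Markov process with c\`adl\`ag paths in a Polish space, started at a fixed point, with path measure $\Pr$. It need not be homogeneous. Markov chains are included by setting $X_t=X_{\lfloor t\rfloor}$. We write $\cF_{s,t}$ for the $\sigma$-field generated by the path on $[s,t]$. A path measure is \emph{Markov at $t$} if the past and the future of $t$ are conditionally independent given $X_t$. It is \emph{Markov} if this holds for all $t$.

The observable is $A_T=Z_T/T$, where $Z_t\in\reals^m$ is an \emph{additive functional}. By this we mean that $Z$ is c\`adl\`ag, $Z_0=0$, and $Z_t-Z_s$ is $\cF_{s,t}$-measurable up to $\Pr$-null sets.

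The main example, as in \cite{ct2}, is a non-explosive diffusion with smooth coefficients and an observable of current type:
\be
dX_t=F(X_t)\,dt+\sigma(X_t)\circ dW_t,\qquad
Z_t=\int_0^t f(X_s)\,ds+\int_0^t g(X_s)\circ dX_s .
\label{eqsde}
\ee
We write its generator as $\hat F\cdot\nabla+\frac12\nabla\cdot D\nabla$, where $D=\sigma\sigma^T$ may be degenerate. Jump processes and Markov chains are discussed in Appendix~\ref{appjump}.

\subsection{Growth conditions}
\label{secgrowth}

Given $\kappa\ge1$ and a measurable function $q\ge1$, put $V_t=\int_0^tq(X_s)\,ds$. Condition (S) requires that the jumps of $Z$ have norm at most $\kappa$ and that
\be
\exp\big(\pm\lambda Z^i_t-\kappa e^{\kappa\lambda}V_t\big)
\label{eqsuper}
\ee
be a $\Pr$-supermartingale for every $\lambda\ge0$, every component $i$ and both signs.

We say that $Z$ is of \emph{bounded type} if (S) holds with $q=1$, or if $|Z_t-Z_s|\le\kappa(1+t-s)$ for all $s<t$. In either case
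\be
\Ex_\Pr\big[e^{\lambda|Z_t-Z_s|}\,\big|\,\cF_{0,s}\big]\le e^{C_\lambda(1+t-s)},\qquad\lambda\ge0,
\label{eqexp}
\ee
where $C_\lambda$ depends only on $\lambda,\kappa,m$. We say that $Z$ is \emph{tempered} if it is of bounded type, or if (S) holds and, for some $\eta>0$ and all $T\ge1$,
\be
\Ex_\Pr\big[e^{\eta V_T}\big]\le e^{\kappa T},\qquad
\sup_{t\le T}\Ex_\Pr\big[e^{q(X_t)^\eta}\big]\le e^{\kappa T}.
\label{eqtemp}
\ee

In (\ref{eqsde}), $Z$ has drift $b=f+g\cdot\hat F+\frac12\nabla\cdot(Dg)$ and quadratic variation rate $g\cdot Dg$. By It\=o's formula, (S) holds with $q=1+|b|+g\cdot Dg$. The observable is therefore of bounded type when $b$ and $g\cdot Dg$ are bounded, whatever the recurrence properties of $X_t$.

Stable linear diffusions with quadratic $f$ and linear $g$ give tempered observables. Indeed, $q\le C(1+|x|^2)$, and $X$ is then a Gaussian process with bounded mean and variance, whose covariance operator on $L^2[0,T]$ has bounded norm and trace $O(T)$.

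\subsection{Markov controls}

Let $S(\Qr\|\Pr)=\Ex_\Qr[\ln d\Qr/d\Pr]$ be the relative entropy on $\cF_{0,T}$. A \emph{Markov control} is a Markov path measure $\Qr$ on $[0,T]$ with $S(\Qr\|\Pr)<\infty$. The set of Markov controls is denoted by $\cM_T$.

For the diffusion (\ref{eqsde}), every $\Qr\in\cM_T$ is the law of a weak solution of
\be
dX_t=u(t,X_t)\,dt+\sigma(X_t)\circ dW_t
\label{eqfeedback}
\ee
with a measurable feedback $u$, and
\be
S(\Qr\|\Pr)=\frac12\,\Ex_\Qr\int_0^T(u-F)\cdot D^{-1}(u-F)(t,X_t)\,dt ,
\label{eqcost}
\ee
where $D^{-1}$ is the inverse on the range of $D$; see Appendix~\ref{appfeed}. Our results thus concern the quadratic cost of \cite{ct2}, and the controller does not observe $Z_t$.

We use the standard properties of relative entropy \cite{de}: the chain rule, joint convexity, lower semicontinuity, Pinsker's inequality, and the entropy inequality
\be
\Ex_\Qr[U]\le S(\Qr\|\Pr)+\ln\Ex_\Pr[e^U].
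\label{eqent}
\ee

\section{Variational representations}

\subsection{Main ideas}
\label{secideas}

We want to replace a path measure $\mu$ by Markov measures that cost hardly more and give nearly the same distribution to $A_T$. The four lemmas below do this. They are proved in Appendix~\ref{appproofs}.

For a partition $\pi=\{0=t_0<\dots<t_n=T\}$, let $\om_i$ be the path segment on $[t_{i-1},t_i]$. Let $\mu^\pi$ be the unique measure that is Markov at the times $t_i$ and gives each $\om_i$ the same law as $\mu$ does. The \emph{memory} of $\mu$ is
\be
\cD(\mu)=\sup_\pi S(\mu\|\mu^\pi).
\ee

\begin{lemma}[Markov projection]
\label{lemproj}
If $S(\mu\|\Pr)<\infty$, then $\mu^\pi$ converges in total variation, along the partitions ordered by inclusion, to a Markov measure $\hat\mu$. Moreover $S(\mu\|\hat\mu)\le\cD(\mu)$, and for every Markov measure $\nu$,
\be
S(\hat\mu\|\nu)+\cD(\mu)\le S(\mu\|\nu).
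\label{eqgain}
\ee
\end{lemma}

The projection thus lowers the cost by at least $\cD(\mu)$. The same quantity bounds the fluctuations that it creates.

\begin{lemma}[Variance of the projection]
\label{lemvar}
Let $S(\mu\|\Pr)<\infty$. Suppose that for each $t$ the variable $Z_T-Z_t$ lies $\mu$-almost surely in a deterministic set of diameter at most $w$. Then, with $\bar z=\Ex_\mu[Z_T]$,
\be
\|Z_T-\bar z\|_{L^2(\hat\mu)}\le\|Z_T-\bar z\|_{L^2(\mu)}+w\sqrt{2\cD(\mu)}.
\label{eqvar}
\ee
\end{lemma}

No mixing assumption enters this bound. To make $w$ small, we condition on a coarse record of the curve $t\mapsto Z_t$. Let $N_\ell$ be the number of closed dyadic subintervals of $[0,T]$, of all generations, on which the oscillation $\sup_{s,t}|Z_t-Z_s|$ exceeds $\ell$.

\begin{lemma}[Coding]
\label{lemcode}
If $\Ex_\mu[N_\ell]<\infty$, there are a countably valued function $Y$ of the path and deterministic curves $\zeta^y$ such that $\sup_{t\le T}|Z_t-\zeta^Y_t|\le2\ell$ holds $\mu$-almost surely, and the Shannon entropy $H$ of $Y$ under $\mu$ satisfies
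\be
H\le3m\,\big(1+\Ex_\mu[N_\ell]\big).
\ee
\end{lemma}

\begin{lemma}[Counting]
\label{lemcount}
There is $\ell_0=\ell_0(\kappa,m)$ such that the following bounds hold for $\ell\ge\ell_0$ and $T\ge2$.

(i) If $Z$ is of bounded type, then $\Ex_\mu[N_\ell]\le C\,[T+S(\mu\|\Pr)]/\ell$, with $C=C(\kappa,m)$.

(ii) If $Z$ is tempered and $d\mu/d\Pr\le e^{KT}$, then $\Ex_\mu[N_\ell]\le C\,(T\ln T)/\ell$, with $C=C(\kappa,m,\eta,K)$.
\end{lemma}

We now define the \emph{decomposition of $\mu$ at scale $\ell$}. For the values $y$ with $p_y=\mu\{Y=y\}>0$, let $\mu^y=\mu(\,\cdot\,|Y=y)$ and let $\Qr^y$ be its Markov projection. Put
\[
\bar z_y=\Ex_{\mu^y}[Z_T],\qquad \cD_y=\cD(\mu^y),\qquad \bar\cD=\sum_yp_y\cD_y,\qquad \bar\Qr=\sum_yp_y\Qr^y .
\]
Since $Y$ is a function of the path, Lemma~\ref{lemproj} gives
\be
\sum_yp_yS(\Qr^y\|\Pr)+\bar\cD\le\sum_yp_yS(\mu^y\|\Pr)=S(\mu\|\Pr)+H.
\label{eqd1}
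\ee
The standard deviation of $Z_T$ under $\mu^y$ is at most $2\ell$, and Lemma~\ref{lemvar} applies with $w=8\ell$. Hence
\be
\Ex_{\mu^y}|Z_T-\bar z_y|\le2\ell,\qquad
\Ex_{\Qr^y}|Z_T-\bar z_y|\le2\ell+12\ell\sqrt{\cD_y}.
\label{eqd2}
\ee
Finally, by joint convexity,
\be
S(\mu\|\bar\Qr)\le\sum_yp_yS(\mu^y\|\Qr^y)\le\bar\cD.
\label{eqd3}
\ee

\subsection{Generating functions}

For $\Phi:\reals^m\to\reals$, define the loss due to the restriction to Markov controls by
\be
\Delta_T(\Phi)=\frac1T\ln\Ex_\Pr\big[e^{T\Phi(A_T)}\big]-\sup_{\Qr\in\cM_T}\Big\{\Ex_\Qr[\Phi(A_T)]-\frac1TS(\Qr\|\Pr)\Big\}.
\ee
Let $\Pr^\Phi$ be the probability measure proportional to $e^{T\Phi(A_T)}\Pr$. For $\Phi(a)=k\cdot a$ this is the canonical path measure, which is Markov, so the loss vanishes. That case underlies the representation of the scaled cumulant generating function in \cite{ct2}. For nonlinear $\Phi$, the measure $\Pr^\Phi$ is generally not Markov.

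\begin{theorem}
\label{th1}
(i) Let $Z$ be of bounded type and let $\Phi$ be $L$-Lipschitz. There is $C=C(\kappa,m,L)$ such that, for all $T\ge2$,
\be
0\le\Delta_T(\Phi)\le C\,T^{-1/3}.
\label{eqth1}
\ee
Moreover, there is a mixture $\bar\Qr$ of Markov controls, with weights of entropy $H$, such that
\be
H+S(\Pr^\Phi\|\bar\Qr)+S(\bar\Qr\|\Pr^\Phi)\le C\,T^{2/3}.
\label{eqth1b}
\ee

(ii) If $Z$ is tempered and $\Phi$ is bounded and $L$-Lipschitz, both upper bounds hold with an extra factor $(\ln T)^{2/3}$. The constant then also depends on $\eta$ and $\sup|\Phi|$.

(iii) There are a Markov chain and a scalar observable of bounded type such that, for $\Phi(a)=-|a|$ and some $c>0$, we have $\Delta_T(\Phi)\ge c\,T^{-1/3}$ for all large $T$.
\end{theorem}

The constant in (i) involves neither the dimension of the state space nor any relaxation time.

\begin{proof}
We may assume $\Phi(0)=0$. Put $\mu=\Pr^\Phi$ and $\phi=T\Phi(Z_T/T)$, an $L$-Lipschitz function of $Z_T$. For $\Qr\in\cM_T$,
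\be
S(\Qr\|\mu)=\ln\Ex_\Pr[e^\phi]-\Ex_\Qr[\phi]+S(\Qr\|\Pr),
\label{eqgibbs}
\ee
so $T\Delta_T(\Phi)=\inf_{\Qr\in\cM_T}S(\Qr\|\mu)\ge0$.

Decompose $\mu$ at scale $\ell$. We average (\ref{eqgibbs}) over the $\Qr^y$ and use (\ref{eqd1}), the identity $S(\mu\|\Pr)=\Ex_\mu[\phi]-\ln\Ex_\Pr[e^\phi]$, and then (\ref{eqd2}):
\[
\sum_yp_yS(\Qr^y\|\mu)+\bar\cD\le H+\sum_yp_y\big(\Ex_{\mu^y}[\phi]-\Ex_{\Qr^y}[\phi]\big)\le H+4L\ell+12L\ell\sqrt{\bar\cD}.
\]
The entropy saved is linear in $\bar\cD$, whereas the error grows only as its square root. Since $12L\ell\sqrt{\bar\cD}\le\bar\cD/2+72L^2\ell^2$,
\be
\sum_yp_yS(\Qr^y\|\mu)+\tfrac12\bar\cD\le H+4L\ell+72L^2\ell^2.
\label{eqmaster}
\ee

In case (i), Jensen's inequality and (\ref{eqexp}) give
\[
S(\mu\|\Pr)\le\ln\Ex_\Pr[e^{2\phi}]-2\ln\Ex_\Pr[e^\phi]\le2\ln\Ex_\Pr[e^{2L|Z_T|}]\le CT .
\]
Lemmas~\ref{lemcode} and \ref{lemcount} then give $H\le C(1+T/\ell)$. With $\ell=\ell_0T^{1/3}$, the right side of (\ref{eqmaster}) is $O(T^{2/3})$. This proves (\ref{eqth1}), and (\ref{eqth1b}) follows from (\ref{eqd3}) and convexity. In case (ii) we have $d\mu/d\Pr\le e^{2T\sup|\Phi|}$, and we take $\ell=\ell_0(T\ln T)^{1/3}$. Part (iii) is proved in Appendix~\ref{appsharp}.
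\end{proof}

\subsection{Rate function}

Fix $a\in\reals^m$. We compare the cost of the fluctuation with the cost of producing it by control:
\begin{align}
i_T(\delta)&=-\frac1T\ln\Pr\{|A_T-a|\le\delta\},\\
c_T(\delta)&=\inf\Big\{\frac1TS(\Qr\|\Pr):\ \Qr\in\cM_T,\ \Ex_\Qr|A_T-a|\le\delta\Big\}.
\end{align}
The constraint asks that $A_T$ concentrate near $a$. Without ergodicity, a constraint on the mean alone is too weak, as Sec.~\ref{secex} shows.

\begin{theorem}
\label{th2}
If $Z$ is tempered, then for every $a$
\be
\lim_{\delta\downarrow0}\liminf_{T\to\infty}c_T(\delta)=\lim_{\delta\downarrow0}\liminf_{T\to\infty}i_T(\delta),
\ee
and the same identity holds with $\limsup$ on both sides. In particular, if $A_T$ satisfies an LDP with rate function $I$, convex or not, all four limits equal $I(a)$.
\end{theorem}

\begin{proof}
Let $E=\{|A_T-a|\le\delta\}$ with $\delta<1$. If $\Ex_\Qr|A_T-a|\le\delta^2$, then $\Qr(E)\ge1-\delta$. The elementary bound $S(\Qr\|\Pr)\ge-\Qr(E)\ln\Pr(E)-\ln2$ gives
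\[
c_T(\delta^2)\ge(1-\delta)\,i_T(\delta)-\frac{\ln2}{T}.
\]

Conversely, fix $K$ and consider those $T$ for which $i_T(\delta)\le K$. The measure $\mu=\Pr(\,\cdot\,|E)$ has density at most $e^{KT}$, and $S(\mu\|\Pr)=Ti_T(\delta)$. Decompose it at scale $\ell=\ell_0T^{1/3}$. Then $H=O(T^{2/3}\ln T)$, and $\bar\cD=O(T)$ by (\ref{eqd1}). With $e_y=\Ex_{\Qr^y}|A_T-\bar z_y/T|$, equations (\ref{eqd1}) and (\ref{eqd2}) become
\be
\frac1T\sum_yp_yS(\Qr^y\|\Pr)+\frac{\bar\cD}{T}\le i_T(\delta)+o(1),\qquad\sum_yp_ye_y=O(T^{-1/6}).
\label{eqhard}
\ee
The error terms depend on $K$ but not on $\delta$. Hence some $y$ satisfies
\[
\frac1TS(\Qr^y\|\Pr)+T^{1/12}e_y\le i_T(\delta)+o(1).
\]
For this $y$ we have $e_y=o(1)$. Also $|\bar z_y/T-a|\le\delta$, because balls are convex. Thus $c_T(2\delta)\le i_T(\delta)+o(1)$ along the times considered. As $K$ is arbitrary, both identities follow.
\end{proof}

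\section{Driven processes}

In this section $A_T$ satisfies an LDP with a lower semicontinuous rate function $I$, and $I(a)<\infty$. We fix $\delta_T\to0$ such that $i_T(\delta_T)\to I(a)$, which holds whenever $\delta_T$ decreases slowly enough. The conditioned process has the path measure
\be
\mu_T=\Pr\big(\,\cdot\,\big|\,|A_T-a|\le\delta_T\big).
\ee
We decompose $\mu_T$ at scale $\ell=\ell_0T^{1/3}$ and call the resulting Markov controls $\Qr^y$ the \emph{driven processes}.

\subsection{Equivalence with the conditioned process}

\begin{theorem}
\label{th3}
In this setting, let $Z$ be tempered. Then $H=O(T^{2/3}\ln T)$,
\be
\lim_{T\to\infty}\sum_yp_y\Big(\Ex_{\Qr^y}|A_T-a|+\Big|\frac1TS(\Qr^y\|\Pr)-I(a)\Big|\Big)=0,
\label{eqopt}
\ee
and
\be
\lim_{T\to\infty}\Ex_{\mu_T}\Big|\frac1T\ln\frac{d\mu_T}{d\bar\Qr}\Big|=0.
\label{eqequiv}
\ee
\end{theorem}

By (\ref{eqopt}), the driven processes are asymptotically optimal controls, apart from a set of vanishing weight. Equation (\ref{eqequiv}) is the logarithmic equivalence of \cite{ct1,ct2}, in mean under the conditioned measure, with a mixture in place of a single process. The bound on $H$ implies that $e^{o(T)}$ components carry almost all the weight.

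\begin{proof}
The bound on $H$ and (\ref{eqhard}) apply with $\delta=\delta_T$. In particular $\sum_yp_y\Ex_{\Qr^y}|A_T-a|\to0$. By Theorem~\ref{th2}, for every $\eps>0$ the total weight of those $y$ with $S(\Qr^y\|\Pr)/T<I(a)-\eps$ tends to zero. The first inequality of (\ref{eqhard}) then forces both (\ref{eqopt}) and
\be
\bar\cD=o(T).
\label{eqsmall}
\ee
Hence $S(\mu_T\|\bar\Qr)=o(T)$ by (\ref{eqd3}). Since $x\ln x\ge-1/e$, we have $\Ex_{\mu_T}|\ln(d\mu_T/d\bar\Qr)|\le S(\mu_T\|\bar\Qr)+2/e$, which gives (\ref{eqequiv}).
\end{proof}

\subsection{Optimal controller}

We next identify the form of the driven processes. Divide $[0,T]$ at the times $t_j=jT/n$ and put $Z_{(j)}=Z_{t_j}-Z_{t_{j-1}}$. Given $k\in\reals^m$ and bounded measurable functions $\psi=(\psi_1,\dots,\psi_n)$, define the \emph{piecewise Doob transform} $\Pr^{k,\psi}$ by
\be
\frac{d\Pr^{k,\psi}}{d\Pr}=\prod_{j=1}^n\frac{e^{k\cdot Z_{(j)}+\psi_j(X_{t_j})}}{G_j(t_{j-1},X_{t_{j-1}})},\qquad
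G_j(t,x)=\Ex_\Pr\big[e^{k\cdot(Z_{t_j}-Z_t)+\psi_j(X_{t_j})}\,\big|\,X_t=x\big].
\label{eqdoob}
\ee
This measure is Markov, because at every time its density factorizes into a function of the past and a function of the future.

For the diffusion (\ref{eqsde}), when $G_j$ is smooth it solves $(\partial_t+\cL_k)G_j=0$, where $\cL_k$ is the tilted generator. The drift of $\Pr^{k,\psi}$ in the $j$th window is then
\be
F+D\,(kg+\nabla\ln G_j).
\ee
This is the optimal controller of \cite{ct2}, except that the terminal condition is chosen anew in each window.

\begin{theorem}
\label{th4}
In the setting of this section, let $Z$ be of bounded type and let $k$ satisfy
\be
I(a+z)\ge I(a)+k\cdot z-o(|z|),\qquad z\to0.
\label{eqsub}
\ee
Then, with $\psi$ ranging over $n$-tuples of bounded measurable functions,
\be
\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\sum_yp_y\inf_\psi\big\{S(\mu_T^y\|\Pr^{k,\psi})+S(\Qr^y\|\Pr^{k,\psi})\big\}=0.
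\ee
\end{theorem}

Condition (\ref{eqsub}) is local, and it holds with $k=\nabla I(a)$ wherever $I$ is differentiable. The relation $k=I'(a)$ therefore keeps its dynamical meaning when the ensembles are not equivalent. One value of $k$ serves for all components and all windows.

The proof, given in Appendix~\ref{appdoob}, reoptimizes the process in one window at a time. Such a change moves $A_T$ only slightly, so the local inequality (\ref{eqsub}) shows that it cannot gain much.

\subsection{A nonconvex example}
\label{secex}

Consider a chain with two transient states and two absorbing states, each pair carrying the signs $+1$ and $-1$. The chain starts in a transient state. From either transient state it moves to each of the four states with probability $1/4$. Let $Z_T$ be the sum of the signs at times $1,\dots,T$.

The paths that remain transient for a time $xT$, with mean sign $v$ during that time, have probability
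\[
e^{-Tx[\ln2+h(v)]+o(T)},\qquad h(v)=\tfrac{1+v}2\ln(1+v)+\tfrac{1-v}2\ln(1-v).
\]
If the final sign is $+1$, the constraint $A_T=a$ reads $x(1-v)=1-a$. The ratio $[\ln2+h(v)]/(1-v)$ has its unique minimum $\frac12\ln3$ at $v=-1/2$. The other final sign is symmetric, so
\be
I(a)=\tfrac12(1-|a|)\ln3,\qquad|a|\le1.
\ee
The convex envelope of $I$ vanishes on $[-1,1]$. Accordingly, any mean $\Ex_\Qr[A_T]\in(-1,1)$ is reached at bounded relative entropy by biasing the final sign.

For $0<a<1$ the minimizer is unique: $v=-1/2$, with absorption at the fraction $x^*=2(1-a)/3$ of the time. Note that $v=\tanh k$ for $k=I'(a)$, in agreement with Theorem~\ref{th4}.

\emph{Time dependence is needed.} For $0<a<1$, uniqueness of the minimizer implies that the absorption time is $x^*T+o(T)$ in probability under any asymptotically optimal controls. Two of the three times $x^*T/4$, $x^*T/2$, $3x^*T/4$ share the same most likely transient state. Under a homogeneous control, even one depending on $T$, the remaining lifetime from that state would have to concentrate at two different values. This is impossible.

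\emph{A mixture is needed.} For $a=0$ there are two minimizers, with $x^*=2/3$ and $v=\pm1/2$. Given the absorption time, the final sign and the number of plus signs, the earlier signs are uniformly shuffled. The law under $\mu_T$ of three consecutive states in $[1,T/2]$ therefore converges, uniformly in their position, to the equal mixture of the i.i.d.\ laws with means $\pm1/2$. In this mixture the first and third states are dependent given the second. By (\ref{eqpyth}) and (\ref{eqinfo}) below, there is $c>0$ such that $S(\mu_T\|\nu)\ge cT$ for all large $T$ and every Markov measure $\nu$.

\subsection{Comparison with previous works}
\label{seccomp}

Suppose that the hypotheses of \cite{ct2} hold and that the dominant eigenfunction of $\cL_k$ has bounded logarithm. Let $\Lambda_k$ be the dominant eigenvalue and $\Pr_k$ the law of the homogeneous driven process. Then
\[
S(\Qr\|\Pr_k)=S(\Qr\|\Pr)-k\,\Ex_\Qr[Z_T]+T\Lambda_k+O(1).
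\]
For $k=I'(a)$ we have $\Lambda_k=ka-I(a)$, so (\ref{eqopt}) gives $\sum_yp_yS(\Qr^y\|\Pr_k)=o(T)$. On the logarithmic scale, our driven processes then reduce to the one of Chetrite and Touchette.

The occupation time studied in \cite{nt,bss} is of bounded type. So is the time average of any bounded function of the chains in \cite{dinwoodie,daures}. Theorems~\ref{th1}(i) and \ref{th2} apply to all of these, and Theorem~\ref{th3} applies whenever $A_T$ satisfies an LDP. We do not obtain the convergence on fixed time intervals proved in \cite{schmidt,bss}.

\section{Conclusions}

Under growth conditions on the observable, the link between conditioning and optimal Markov control does not require ergodicity, a spectral gap or convexity. Three features of \cite{ct2} persist:
\begin{itemize}
\item the rate function is the cost of the best feedback on the present state;
\item under an LDP, the conditioned process is described by optimal controls;
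\item for observables of bounded type, and where $I$ is differentiable, these controls asymptotically have the Doob form with $k=I'(a)$.
\end{itemize}
What is lost, necessarily, is the homogeneity of the driven process and the description by a single process.

For numerical work, Theorem~\ref{th2} shows that variational methods can reach nonconvex branches of a rate function with controls $u(t,x)$, provided they enforce concentration of $A_T$. We leave open whether nondegenerate diffusions can realize the worst error $T^{-1/3}$, and whether Theorem~\ref{th4} extends to tempered observables.

\appendix

\section{Proofs}
\label{appproofs}

\subsection{Markov projection (Lemma~\ref{lemproj})}

Let $\nu$ be Markov at the times of $\pi$. The chain rule writes $S(\mu\|\nu)$ as the sum over $i$ of the mean relative entropy of $\mu(d\om_i|\cF_{0,t_{i-1}})$ with respect to $\nu(d\om_i|X_{t_{i-1}})$. Inserting $\mu(d\om_i|X_{t_{i-1}})$ in each term gives
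\be
S(\mu\|\nu)=S(\mu\|\mu^\pi)+S(\mu^\pi\|\nu).
\label{eqpyth}
\ee
The chain rule, run forward and then backward in time, also gives
\be
S(\mu\|\mu^\pi)=\sum_i\cI(\cF_{0,t_{i-1}};\om_i\,|\,X_{t_{i-1}})=\sum_i\cI(\cF_{t_i,T};\om_i\,|\,X_{t_i}),
\label{eqinfo}
\ee
where $\cI$ is the conditional mutual information under $\mu$.

If $\pi\subset\pi'$, then $(\mu^\pi)^{\pi'}=\mu^{\pi'}$, so (\ref{eqpyth}) yields
\[
S(\mu^\pi\|\mu^{\pi'})=S(\mu^\pi\|\Pr)-S(\mu^{\pi'}\|\Pr).
\]
The finite numbers $S(\mu^\pi\|\Pr)$ thus decrease along the net of partitions, and $S(\mu\|\mu^\pi)$ increases to $\cD(\mu)$. By Pinsker's inequality, the densities $d\mu^\pi/d\Pr$ form a Cauchy net in $L^1(\Pr)$. Let $\hat\mu$ be the limit. The two inequalities of the lemma follow from (\ref{eqpyth}) and lower semicontinuity.

It remains to check the Markov property. A measure $\Qr=\rho\Pr$ is Markov at $t$ if and only if
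\[
\Ex_\Qr[UU']=\Ex_\Qr\Big[U\,\frac{\Ex_\Pr[\rho U'|X_t]}{\Ex_\Pr[\rho|X_t]}\Big]
\]
for all bounded $U$ and $U'$ measurable with respect to $\cF_{0,t}$ and $\cF_{t,T}$, respectively. When the densities converge in $L^1(\Pr)$, these bounded ratios converge in probability under the limit measure, so the identity passes to the limit. Since $\mu^\pi$ is Markov at $t$ as soon as $t\in\pi$, the measure $\hat\mu$ is Markov. \qed

\subsection{Variance of the projection (Lemma~\ref{lemvar})}

Fix $\pi$. All conditional expectations below are taken under $\mu$. Put
\[
R_i=Z_T-Z_{t_i},\qquad U_i=\Ex[R_i|\cF_{0,t_i}],\qquad h_i=\Ex[R_i|X_{t_i}],\qquad M_i=\Ex[Z_T|\cF_{0,t_i}],
\]
and define three functions of the segment $\om_i$:
\[
\alpha_i=\Ex[M_i-M_{i-1}|\om_i],\qquad
\beta_i=\Ex[U_{i-1}|\om_i]-h_{i-1},\qquad
\gamma_i=\Ex[R_i|\om_i]-h_i .
\]
We have $\Ex[R_{i-1}|\cF_{0,t_i}]=M_i-M_{i-1}+U_{i-1}$, and hence $\Ex[R_{i-1}|\om_i]=\alpha_i+\beta_i+h_{i-1}$. The increment $R_{i-1}-R_i$ is a function of $\om_i$, so
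\[
Z_{t_i}-Z_{t_{i-1}}=h_{i-1}-h_i+\alpha_i+\beta_i-\gamma_i .
\]
This identity involves only $\om_i$, so it also holds almost surely under $\mu^\pi\ll\Pr$. Since $h_0=\bar z$ and $h_n=0$, summation gives
\be
Z_T-\bar z=\sum_i\alpha_i+\sum_i\beta_i-\sum_i\gamma_i\qquad\mu^\pi\text{-almost surely}.
\label{eqlz}
\ee

The variables $\alpha_i$ and $\beta_i$ have mean zero given $X_{t_{i-1}}$, and $\gamma_i$ has mean zero given $X_{t_i}$. Under $\mu^\pi$, the first two sums are therefore forward martingales and the third is a backward martingale. The terms of each sum are orthogonal in $L^2(\mu^\pi)$, and each term has the same norm under $\mu^\pi$ as under $\mu$.

For the first sum,
\[
\sum_i\Ex|\alpha_i|^2\le\sum_i\Ex|M_i-M_{i-1}|^2=\|Z_T-\bar z\|^2_{L^2(\mu)}.
\]
For the other two, note that a variable with values in a set of diameter $w$ has means under two laws $\nu,\nu'$ that differ by at most $w\sqrt{S(\nu\|\nu')/2}$, by Pinsker's inequality. This applies to $R_i$. It also applies to $U_{i-1}$, because taking the closed convex hull does not change the diameter.

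Now $\beta_i$ is the difference between the means of $U_{i-1}$, a function of the past, given $\om_i$ and given $X_{t_{i-1}}$. Likewise $\gamma_i$ is the difference between the means of $R_i$, a function of the future, given $\om_i$ and given $X_{t_i}$. Therefore
\[
\Ex|\beta_i|^2\le\frac{w^2}2\,\cI(\cF_{0,t_{i-1}};\om_i|X_{t_{i-1}}),\qquad
\Ex|\gamma_i|^2\le\frac{w^2}2\,\cI(\cF_{t_i,T};\om_i|X_{t_i}).
\]
By (\ref{eqinfo}), each of the last two sums in (\ref{eqlz}) has norm at most $w\sqrt{\cD(\mu)/2}$. This proves (\ref{eqvar}) with $\mu^\pi$ in place of $\hat\mu$. The bound passes to $\hat\mu$ by truncating $|Z_T-\bar z|^2$ and using the convergence in total variation. \qed

\subsection{Coding (Lemma~\ref{lemcode})}

We use an adaptive dyadic partition, as in approximation theory \cite{bs}. The dyadic intervals with oscillation above $\ell$ are the internal nodes of an almost surely finite binary tree. Its $N_\ell+1$ leaves $[s_{j-1},s_j]$ cover $[0,T]$, and each has oscillation at most $\ell$.

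Fix a set of at most $5^m$ points that comes within distance $1$ of every point of the ball of radius $2$ in $\reals^m$. Put $z_0=0$. If $|Z_{s_{j-1}}-z_{j-1}|\le\ell$, then $|Z_t-z_{j-1}|\le2\ell$ on the $j$th leaf. Choose the first point $b_j$ of the set for which $z_j=z_{j-1}+\ell b_j$ satisfies $|Z_{s_j}-z_j|\le\ell$. Let $Y$ consist of the tree and the points $b_j$, and let $\zeta^Y$ equal $z_{j-1}$ on the $j$th leaf.

Give the weight $2^{-(2N+1)}5^{-m(N+1)}$ to a record whose tree has $N$ internal nodes. The first factor is the probability of that tree under critical binary branching, so the weights sum to at most one. By the Gibbs inequality,
\[
H\le\Ex_\mu\big[(2N_\ell+1)\ln2+m(N_\ell+1)\ln5\big]\le3m\big(1+\Ex_\mu[N_\ell]\big),
\]
since $\ln20<3$. \qed

\subsection{Counting (Lemma~\ref{lemcount})}

There are at most $2T/s$ dyadic intervals of length greater than $s$. If $|Z_t-Z_s|\le\kappa(1+t-s)$ and $\ell\ge2\kappa$, an interval with oscillation above $\ell$ is longer than $\ell/(2\kappa)$. Hence $N_\ell\le4\kappa T/\ell$ in that case.

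From now on assume (S). Set
\[
r=\frac{\ell}{4\sqrt m},\qquad\rho=\frac{r\ln2}{4\kappa^2},\qquad\theta=\frac{r\ln2}{2\kappa}.
\]
Take $\ell_0$ so large that $r\ge\kappa$, $\rho\ge1$ and $e^{-1}+2m\sum_{i\ge1}e^{-\theta i}\le1$ for $\ell\ge\ell_0$.

Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which some component of $Z_t-Z_{\tau_{j-1}}$ has modulus at least $r$. Let $J$ be the last index with $\tau_J\le T$. On an interval containing at most one of these times, each component oscillates by at most $3r+\kappa\le4r$. Every interval counted by $N_\ell$ therefore contains $[\tau_{j-1},\tau_j]$ for some $1\le j\le J$.

For $j\le J$, put $v_j=V_{\tau_j}-V_{\tau_{j-1}}$ and let $\xi_j$ be the least integer $i\ge0$ with $v_j>\rho2^{-i}$. Put $\xi_{J+1}=0$ and $\Xi=\sum_{j\le J}\xi_j$. If $\xi_j=i\ge1$, then $v_j\le\rho2^{1-i}$. Optional stopping in (\ref{eqsuper}), with $\kappa\lambda=(i+1)\ln2$, gives on $\{\tau_{j-1}\le T\}$
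\[
\Pr\{\xi_j=i\,|\,\cF_{0,\tau_{j-1}}\}\le2m\,e^{-\lambda r+4\kappa\rho}=2m\,e^{-2\theta i}.
\]
Thus $\exp(\theta\xi_j-\mathbf 1_{\{\xi_j=0\}})$ has conditional mean at most one. By Fatou's lemma, the product of these variables over $j\le J+1$ has mean at most one. At most $V_T/\rho$ indices $j\le J$ have $\xi_j=0$, so
\be
\Ex_\Pr\big[e^{\theta\Xi-V_T/\rho}\big]\le e,\qquad J\le\Xi+V_T/\rho.
\label{eqxi}
\ee

Suppose $q=1$. Then $v_j=\tau_j-\tau_{j-1}$, and $[\tau_{j-1},\tau_j]$ lies in at most $\xi_j$ dyadic intervals of length at most $\rho$. Hence $N_\ell\le2T/\rho+\Xi$. By (\ref{eqent}) and (\ref{eqxi}), $\theta\,\Ex_\mu[\Xi]\le S(\mu\|\Pr)+1+T/\rho$. This proves (i), and also (ii) for observables of bounded type.

Suppose finally that (\ref{eqtemp}) holds and $d\mu/d\Pr\le e^{KT}$. Let $\Gamma=\int_0^Tq(X_t)^2dt$. The Cauchy--Schwarz inequality gives $\tau_j-\tau_{j-1}\ge v_j^2/\Gamma\ge4^{-\xi_j}/\Gamma$. Counting the dyadic generations whose intervals are at least this long, we get
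\be
N_\ell\le J\,[1+\log_2(T\Gamma)]+2\Xi.
\label{eqnl}
\ee
If $\Ex_\Pr[e^U]\le e^{\kappa T}$, then $\mu\{U>(K+\kappa)T+x\}\le e^{-x}$, so $\|U_+\|_{L^p(\mu)}=O(T)$ for each finite $p$. We apply this to $\eta V_T$, to $\theta\Xi-V_T/\rho$ and to $q(X_t)^\eta$. It follows that $\Xi$ and $J$ have $L^2(\mu)$ norm $O(T/\ell)$, and that $\Ex_\mu[\Gamma]=O(T^{1+2/\eta})$. Since $\Gamma\ge T$, Markov's inequality then gives $\|\ln(T\Gamma)\|_{L^2(\mu)}=O(\ln T)$. Part (ii) follows from (\ref{eqnl}) and the Cauchy--Schwarz inequality. \qed

\subsection{Optimality of the exponent (Theorem~\ref{th1}(iii))}
\label{appsharp}

The chain has states $\{-1,0,1\}$ and starts at $0$. In its $j$th excursion it jumps to a fair random sign $\sigma_j$, stays there for $\lfloor\sqrt j\rfloor$ steps, and returns to $0$ for one step. The return times are deterministic, so this is a Markov chain with time-dependent transitions. Adding a clock to the state makes it homogeneous without changing $\cM_T$. Let $Z_T$ be the sum of the states at the integer times up to $T$. This observable is of bounded type with $\kappa=1$.

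Let $n$ be the number of excursions completed by time $T$, so that $n\sim(3T/2)^{2/3}$. Then $Z_T=\sum_{j\le n+1}c_j\sigma_j$, with $c_j=\lfloor\sqrt j\rfloor$ for $j\le n$ and $0\le c_{n+1}\le\sqrt{n+1}$. Under $\Pr$, the ratio $Z_T/n$ converges in law to a centered Gaussian. Since $\Ex_\Pr[e^{-|Z_T|}]\ge e^{-\eps n}\Pr\{|Z_T|\le\eps n\}$ for every $\eps>0$, we get
\[
\ln\Ex_\Pr[e^{-|Z_T|}]=-o(n).
\]

Under any $\Qr\in\cM_T$ the signs are independent, because the state is deterministic between excursions. Pinsker's inequality gives $S(\Qr\|\Pr)\ge\frac12\sum_{j\le n}(\Ex_\Qr\sigma_j)^2$. Suppose that $S(\Qr\|\Pr)\le n/8$. Then the variances of the $\sigma_j$ with $n/2<j\le n$ add up to at least $n/4$. The variance $v$ of $Z_T$ is thus at least $n^2/9$ for large $n$.

The centered summands are bounded by $2\sqrt{n+1}$. The fourth central moment of $Z_T$ is therefore at most $3v^2+4(n+1)v\le4v^2$ for large $n$. By H\"older's inequality,
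\[
\Ex_\Qr|Z_T|\ge\frac12\Ex_\Qr\big|Z_T-\Ex_\Qr Z_T\big|\ge\frac12\,\frac{v^{3/2}}{(4v^2)^{1/2}}\ge\frac n{12}.
\]
Hence $\Ex_\Qr|Z_T|+S(\Qr\|\Pr)\ge n/12$ for every $\Qr\in\cM_T$, and $T\Delta_T(\Phi)\ge n/12-o(n)$. \qed

\subsection{Doob form (Theorem~\ref{th4})}
\label{appdoob}

Let $\pi=\{jT/n\}$ with $T\ge n$, and write $\mu^y$ for $\mu_T^y$. Constants $C$ depend only on $\kappa,m,k$. By (\ref{eqgain}), $S(\Qr^y\|\Pr^{k,\psi})\le S(\mu^y\|\Pr^{k,\psi})$, so it suffices to bound the latter.

\emph{Step 1: one window.} Let $\mu^y_j$ be the law of $\om_j$ under $\mu^y$. For a law $\nu$ of $\om_j$ with the same initial marginal, let $s(\nu)$ be its mean conditional relative entropy with respect to $\Pr$, given $X_{t_{j-1}}$. When $s(\nu)<\infty$, put
\[
\cJ_j(\nu)=s(\nu)-k\cdot\Ex_\nu[Z_{(j)}],
\]
and put $\cJ_j(\nu)=\infty$ otherwise. By (\ref{eqexp}) and (\ref{eqent}),
\be
\lambda\,\Ex_\nu|Z_{(j)}|\le s(\nu)+2C_\lambda T/n .
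\label{eqwin}
\ee
In particular, $|\cJ_j(\nu)-s(\nu)|\le s(\nu)/2+CT/n$.

Up to an additive constant, $\cJ_j$ is a relative entropy. It is therefore convex, with sublevel sets that are weakly compact in $L^1(\Pr)$. Let $\nu_j^y$ minimize it among the laws having both endpoint marginals of $\mu^y_j$; this is a Schr\"odinger problem \cite{leosurvey}. Then
\be
d^y_j:=\cJ_j(\mu^y_j)-\cJ_j(\nu^y_j)\ge0,\qquad s(\nu^y_j)\le3s(\mu^y_j)+CT/n.
\label{eqdj}
\ee

Regard the minimum of $\cJ_j$ as a function of the density of the final marginal, the initial marginal being fixed. This function on $L^1$ is convex and has weakly compact sublevel sets. By the Gibbs variational formula, its conjugate at a bounded function $\psi_j$ is $\Ex_{\mu^y}[\ln G_j(t_{j-1},X_{t_{j-1}})]$. The Fenchel--Moreau theorem gives
\[
\cJ_j(\nu^y_j)=\sup_{\psi_j}\Ex_{\mu^y}\big[\psi_j(X_{t_j})-\ln G_j(t_{j-1},X_{t_{j-1}})\big].
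\]
Together with (\ref{eqdoob}) and (\ref{eqpyth}), this yields
\[
\inf_\psi S(\mu^y\|\Pr^{k,\psi})=S\big(\mu^y\|(\mu^y)^\pi\big)+\sum_jd_j^y\le\cD_y+\sum_jd^y_j .
\]
In view of (\ref{eqsmall}), it remains to bound $\sum_{j,y}p_yd^y_j$.

\emph{Step 2: a lower bound for all path measures.} Fix $\eps>0$. By (\ref{eqsub}), there is $\delta>0$ such that $I(a+z)\ge I(a)+k\cdot z-\eps|z|$ for $|z|\le2\delta$. Set $B=1+2|k|+I(a)/\delta$ and
\[
\Theta(a+z)=I(a)+k\cdot z-\eps|z|-B(|z|-\delta)_+ .
\]
This function is continuous. It is at most $I(a+z)$ for $|z|\le2\delta$ and at most $0$ elsewhere. The LDP upper bound, applied to a finite cover of the ball by small closed sets, gives $\ln\Ex_\Pr[e^{T\Theta(A_T)}]\le o(T)$.

Write $\cJ(\nu)=S(\nu\|\Pr)-k\cdot\Ex_\nu[Z_T]$. By (\ref{eqent}), uniformly over path measures $\nu$ of finite relative entropy,
\be
\cJ(\nu)\ge T[I(a)-k\cdot a]-\Ex_\nu\big[\eps|Z_T-Ta|+B(|Z_T-Ta|-\delta T)_+\big]-o(T).
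\label{eqlow}
\ee
On the other hand, the equality in (\ref{eqd1}) gives
\be
\sum_yp_y\cJ(\mu^y)=T[I(a)-k\cdot a]+o(T).
\label{equp}
\ee

\emph{Step 3: replacing a window.} Let $\nu^{y,j}$ be obtained from $(\mu^y)^\pi$ by replacing the law of the $j$th segment with $\nu^y_j$. The endpoint marginals agree, so the other segments keep their laws. Hence
\be
\cJ(\nu^{y,j})=\cJ\big((\mu^y)^\pi\big)-d^y_j\le\cJ(\mu^y)-d^y_j .
\label{eqrepl}
\ee
By Lemma~\ref{lemcode}, each $Z_{(i)}$ is within $8\ell$ of its mean under $\mu^y$. These means add up to $\bar z_y$, which is within $T\delta_T$ of $Ta$. Thus, $\nu^{y,j}$-almost surely,
\[
|Z_T-Ta|\le|Z_{(j)}|+\Ex_{\mu^y}|Z_{(j)}|+8n\ell+T\delta_T .
\]
The last two terms are $o(T)$ for fixed $n$. Let $\chi(x)=\eps x+B(x-\delta T/2)_+$. Combining (\ref{eqlow})--(\ref{eqrepl}) with Jensen's inequality for $\chi$, we obtain
\be
\sum_yp_yd^y_j\le\sum_yp_y\Big(\Ex_{\nu^y_j}\big[\chi(|Z_{(j)}|)\big]+\Ex_{\mu^y_j}\big[\chi(|Z_{(j)}|)\big]\Big)+o(T).
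\label{eqchi}
\ee

Take $\lambda=B/\eps$ and $n\ge4C_\lambda/(\lambda\delta)$. By (\ref{eqexp}), the conditional $\Pr$-mean of $\exp[\lambda(|Z_{(j)}|-\delta T/2)_+]$ is at most $2$. The entropy inequality, together with the case $\lambda=1$ of (\ref{eqwin}), gives
\[
\Ex_\nu\big[\chi(|Z_{(j)}|)\big]\le\eps\,[2s(\nu)+CT/n].
\]
We insert this in (\ref{eqchi}), use (\ref{eqdj}), and sum over $j$. Since $\sum_js(\mu^y_j)\le S(\mu^y\|\Pr)$, whose average over $y$ is $TI(a)+o(T)$,
\[
\limsup_{T\to\infty}\frac1T\sum_{j,y}p_yd^y_j\le\eps\,[8I(a)+C]
\]
for all large $n$. As $\eps$ is arbitrary, the theorem follows. \qed

\subsection{Feedback form of Markov controls}
\label{appfeed}

The diffusion (\ref{eqsde}) is unique in law. Girsanov's theorem under finite entropy \cite{leogirsanov} then states the following. If $S(\Qr\|\Pr)<\infty$, there is an adapted process $\beta_t$ such that $X$ has the additional drift $D\beta_t$ under $\Qr$, and
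\[
S(\Qr\|\Pr)=\frac12\Ex_\Qr\int_0^T\beta_t\cdot D\beta_t\,dt .
\]

Let $M$ be the $\Pr$-local martingale part of $X$, and put $M'_t=\int_0^t(1+|\sigma(X_s)|)^{-1}dM_s$. This is an additive functional. Under $\Qr$ it is a square-integrable martingale plus the integral of $c_t=D\beta_t/(1+|\sigma(X_t)|)$, and $c\in L^2(dt\otimes\Qr)$. If $\Qr$ is Markov, then
\[
\Ex_\Qr\Big[\frac1h\int_t^{t+h}c_s\,ds\,\Big|\,\cF_{0,t}\Big]=\frac1h\Ex_\Qr\big[M'_{t+h}-M'_t\,\big|\,X_t\big].
\]
For almost every $t$, the left side tends to $c_t$ in $L^2(\Qr)$ as $h\downarrow0$. Hence $D\beta_t$ agrees $dt\otimes\Qr$-almost everywhere with a measurable function of $(t,X_t)$. Setting $u=F+D\beta$ gives (\ref{eqfeedback}) and (\ref{eqcost}). \qed

\section{Jump processes and Markov chains}
\label{appjump}

The theorems do not depend on the type of process, so only the growth conditions need to be checked. Consider a non-explosive jump process with rate kernel $W(x,dx')$ and escape rate $\bar W(x)$, and let
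\[
Z_t=\int_0^tf(X_s)\,ds+\sum_{s\le t:\,X_s\ne X_{s^-}}g(X_{s^-},X_s),\qquad|g|\le\kappa .
\]
For real $\lambda$, the process
\[
\exp\Big(\lambda Z_t-\int_0^t\Big[\lambda f(X_s)+\int W(X_s,dx')\big(e^{\lambda g(X_s,x')}-1\big)\Big]ds\Big)
\]
is a nonnegative local martingale. Thus (S) holds with $q=1+|f|+\bar W$. The observable is of bounded type if $f$ and $\bar W$ are bounded, and it is tempered if this $q$ satisfies (\ref{eqtemp}).

For a Markov chain, $Z_t=\sum_{1\le i\le t}g(X_{i-1},X_i)$ is of bounded type whenever $g$ is bounded, with no condition on the transition kernel. Markov controls are then chains with time-dependent transition kernels.

\end{document}
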